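\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\asin}{\sin^{-1}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\eg}{\epsilon_{g}}
\newcommand{\ve}{\varepsilon}
\newcommand{\T}{^{\top}}
\begin{document}
\title{Weight decay and a first order transition in high-dimensional
on-line learning with Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equilibrium theory predicts that sigmoidal networks with weight decay have two
competing phases, with long and with short student vectors. We prove that this
happens in a practical algorithm, AdamW. For on-line learning from isotropic
Gaussian inputs, with delocalized teacher and initial weights, we derive closed
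order parameter equations. They become exact as the input dimension $N$
diverges at learning rate $\eta/N$, with fixed width, batch size $b$ and memory
parameters. For one error function unit learning a noiseless matching rule they
yield an explicit critical $\eta$, independent of $b$ if gradients are summed
over the batch. Above it, under weak weight decay, long enough students with
non-negative teacher overlap stay long and do not learn the rule. For the
default parameters of Adam and $1/4\le\eta\le0.4\sqrt b$ this phase coexists
with a short one, and is lost discontinuously as the weight decay grows.
Coexistence extends to soft-committee machines of any fixed width, given output
noise, a rate above a similar threshold and large batches. For $b\to\infty$ the
fixed points of the single unit become the stationary points of the equilibrium
free energy.
\end{abstract}

The statistical physics of learning treats a trained network either as a sample
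from a Gibbs ensemble \cite{SST,WRB} or as the outcome of an on-line process
\cite{BS,SS}. Within the first approach, Ahr, Biehl and Schl\"osser \cite{ABS}
found a first order transition in the \emph{length} of the student vectors. The
error of a saturating unit is bounded while the entropy of its weights is not.
Under weak weight decay a phase of very long, poorly generalizing students
therefore competes with the phase close to the teacher. Their calculation was
made in the high-temperature limit, and they left open whether it bears on
practical training. Here we prove that the transition occurs in training by
Adam with decoupled weight decay (AdamW) \cite{KB,LH}. It does so at learning
rates at which the same algorithm, started elsewhere, learns the rule well.

We consider a soft-committee machine with $K$ hidden units and a standard
Gaussian input $\xi\in\mathbb R^N$. Student and teacher compute
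\begin{equation}
\sigma=\frac1{\sqrt K}\sum_{k=1}^K g(x_k),\qquad
\tau=\frac1{\sqrt K}\sum_{k=1}^K g(y_k),\qquad
x_k=w_k\cdot\xi,\quad y_k=B_k\cdot\xi,
\end{equation}
where $g(x)=\erf(x/\sqrt2)$ and the $B_k$ are orthonormal. Thus $w_k$ is the
vector $J_k/\sqrt N$ of \cite{ABS}. Let $V$ be the $N\times2K$ matrix with
columns $w_1,\dots,w_K,B_1,\dots,B_K$, and let $V_i$ be its $i$-th row. The
matrix $C=V\T V$ contains the order parameters $Q_{kl}=w_k\cdot w_l$ and
$R_{kl}=w_k\cdot B_l$. It is the covariance of the fields $X=V\T\xi$. With
$n_k=w_k/\sqrt{1+Q_{kk}}$, the generalization error is \cite{BS,SS}
\begin{equation}
\eg=\tfrac12\av{(\sigma-\tau)^2}
=\frac16+\frac1{\pi K}\sum_{k,l}
\left[\asin(n_k\cdot n_l)-2\asin\left(\frac{n_k\cdot B_l}{\sqrt2}\right)\right].
\label{eg}
\end{equation}

On-line gradient descent in such networks obeys closed equations for $C$
\cite{BS,SS,SR}, which have been justified in \cite{RU,Goldt}. Comparable
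limits are known for scalar adaptive step sizes \cite{CW} and for sign descent
in linear regression \cite{Xiao}, where the extension to Adam is left as a
conjecture. The difficulty is that Adam keeps a nonlinear memory for each
weight. In fixed dimension, its drift at small step size has been expressed as
an average over stationary gradient histories \cite{DJ}, and diffusion
approximations have been derived \cite{Malladi}. The balance of update noise
and weight decay has been analysed in a random walk model \cite{Kosson}. We use
the stationary histories of \cite{DJ}, and from \cite{Kosson} the idea of
following the total contribution of one gradient to all later updates. It is
known that Adam can fail on specially constructed problems \cite{Reddi}, and
that its large steps after a period of small gradients can saturate units in
experiments \cite{Lyle}. To our knowledge neither the exact order parameter
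dynamics of Adam nor the coexistence of two phases has been established before.

In step $\mu=0,1,\dots$ the student receives $b$ new examples $\xi^{\mu j}$.
Their labels are $\tau+\sigma_0\omega$, with $\sigma_0\ge0$ and independent
standard Gaussian numbers $\omega$. The gradient of the quadratic error of one
example with respect to $w_k$ is $\delta_k\xi$, where
\begin{equation}
\delta_k(X,\omega)=K^{-1/2}(\sigma-\tau-\sigma_0\omega)\,g'(x_k).
\label{delta}
\end{equation}
With the summed gradient $G_k^\mu=\sum_{j=1}^b\delta_k^{\mu j}\xi^{\mu j}$, the
algorithm is
\begin{equation}
\begin{gathered}
m_k^\mu=\beta_1m_k^{\mu-1}+(1-\beta_1)G_k^\mu,\qquad
v_k^\mu=\beta_2v_k^{\mu-1}+(1-\beta_2)(G_k^\mu)^2,\\
u_k^\mu=\frac{m_k^\mu}{\ve+\sqrt{v_k^\mu}},\qquad
w_k^{\mu+1}=\Big(1-\frac\lambda N\Big)w_k^\mu-\frac\eta N\,u_k^\mu .
\end{gathered}
\label{adam}
\end{equation}
All operations act componentwise, and $m$ and $v$ start from zero. We omit the
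transient bias correction factors. Averaging the gradient over the batch
amounts to replacing $\ve$ by $b\ve$. We assume $\eta,\ve>0$, $\lambda\ge0$ and
$0\le\beta_1<\theta:=\sqrt{\beta_2}<1$. These parameters, $K$ and $b$ are fixed
as $N\to\infty$, and implicit constants may depend on them.

The thermodynamic limit is expressed through a model of a single input
component at frozen $C$. For $\mu\in\mathbb Z$ and $j\le b$ take independent
centred Gaussian variables $X^{\mu j}$ of covariance $C$ and
$\omega^{\mu j},\zeta^{\mu j}$ of variance one. Put
\[
\hat G_k^\mu=\sum_j\delta_k^{\mu j}\zeta^{\mu j}=s_k^\mu z_k^\mu,\qquad
(s_k^\mu)^2=\sum_j(\delta_k^{\mu j})^2,\qquad
\hat v_k^\mu=(1-\beta_2)\sum_{l\ge0}\beta_2^l(\hat G_k^{\mu-l})^2 ,
\]
with $z_k^\mu=\zeta^{\mu1}$ if $s_k^\mu=0$. For each $k$ the $z_k^\mu$ are
standard Gaussian, and independent of each other and of all $X,\omega$. A
superscript $\mu=0$ will be dropped. The total weight which the algorithm gives
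to the gradient $\hat G_k$ is
\begin{equation}
\Gamma_k=\sum_{l\ge0}\frac{(1-\beta_1)\beta_1^l}{\ve+\sqrt{\hat v_k^l}},
\qquad\text{and}\qquad
|\hat G_k|\Gamma_k\le\kappa:=\frac{1-\beta_1}{(1-\beta_1/\theta)\sqrt{1-\beta_2}} .
\end{equation}
Define $2K\times2K$ matrices $A(C)$ and $D(C)$ by the columns and entries
\begin{equation}
A_k=\Big\langle z_k^2\,\Gamma_k\sum_j\delta_k^jX^j\Big\rangle,\qquad
D_{kk'}=\av{\hat G_k\Gamma_k\,\hat G_{k'}\Gamma_{k'}}\qquad(k,k'\le K),
\label{AD}
\end{equation}
all others being zero. Let $\Pi$ be the projector on the first $K$ coordinates.
The equations of motion, in the time $t=\mu/N$, are
\begin{equation}
\dot C=F(C):=-CM-M\T C+\eta^2D,\qquad M(C)=\eta\,C^{-1}A+\lambda\Pi .
\label{ode}
\end{equation}

\begin{theorem}\label{T1}
For positive definite $C(0)$, equation (\ref{ode}) has a unique solution, which
is positive definite for all $t\ge0$. Suppose that $C^0\to C(0)$ and that all
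entries of $V^0$ have modulus at most $N^{-2/5}$. Then for every $T$ there is
$c>0$ such that, for large $N$, with probability at least $1-\exp(-N^c)$,
\[
\max_{\mu\le TN}|C^\mu-C(\mu/N)|=O\big(|C^0-C(0)|+N^{-0.3}\big).
\]
This remains true if (\ref{delta}) is replaced by any function with
$|\delta(Z)-\delta(Z')|\le{\rm const}\,(1+|Z|+|Z'|)^p\,|Z-Z'|$ for some $p$,
where $Z=(X,\omega)$.
\end{theorem}

Here $|\cdot|$ is the Euclidean or Frobenius norm. Randomly oriented vectors
satisfy the condition on $V^0$ with high probability. The last sentence of the
theorem covers, for instance, linear regression with isotropic inputs.

For the proof we regard the update as a function of the gradient history. For
a real sequence $G=(G_0,G_1,\dots)$ let
\[
\|G\|^2=(1-\beta_2)\sum_{l\ge0}\theta^{2l}G_l^2,\qquad
U(G)=\frac{(1-\beta_1)\sum_{l\ge0}\beta_1^lG_l}{\ve+\|G\|}.
\]
Then $u_k^\mu=U(G_k^\mu,G_k^{\mu-1},\dots)$ in each component. The numerator is
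a linear form bounded by $\kappa\|G\|$, and $G\mapsto G/(\ve+\|G\|)$ has a
bounded Lipschitz derivative. Hence $U$ is odd, $|U|\le\kappa$, and $U$ has a
bounded Lipschitz derivative with respect to $\|\cdot\|$. Both the size and the
Lipschitz constant of $\partial_lU$ are $O(\theta^l)$.

\begin{lemma}\label{L1}
Write $\hat G_k^{(\mu)}=(\hat G_k^\mu,\hat G_k^{\mu-1},\dots)$. Then
\begin{equation}
A_k=\sum_{l\ge0}\Big\langle\partial_lU(\hat G_k^{(0)})
\sum_j\delta_k^{-l,j}X^{-l,j}\Big\rangle,\qquad
D_{kk'}=\sum_{\mu\in\mathbb Z}\av{U(\hat G_k^{(0)})\,U(\hat G_{k'}^{(\mu)})}.
\label{resp}
\end{equation}
The functions $A,D$ are continuous on positive semidefinite matrices and
locally Lipschitz on positive definite ones. The function $M$ is bounded on
bounded sets of positive definite matrices.
\end{lemma}

\begin{proof}
Condition on all $X,\omega$. Reversing the signs of all $\zeta^{\mu j}$ with
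one given $\mu$ changes no $\hat v$. So in a product of two numerators only
gradients of the same step contribute to the average. Together with
stationarity this gives the formula for $D$. The same symmetry and Gaussian
integration by parts give
\[
s_k^2\av{\partial_lU(\hat G_k^{(l)})}_\zeta
=\av{\hat G_k\,U(\hat G_k^{(l)})}_\zeta
=s_k^2\av{\frac{z_k^2(1-\beta_1)\beta_1^l}{\ve+\sqrt{\hat v_k^l}}}_\zeta ,
\]
and the formula for $A$ follows on shifting time and summing over $l$. For the
regularity write $X=C^{1/2}a$ with $a$ standard Gaussian, and use (\ref{resp})
for $A$ and (\ref{AD}) for $D$. The integrands are Lipschitz in $C^{1/2}$ on
bounded sets, with integrable and summable constants. Finally, integrate by
parts in $X^{-l,j}$ in (\ref{resp}). This writes $C^{-1}A_k$ as a sum over
$l,j$ of the averaged gradients of $\partial_lU\,\delta_k^{-l,j}$, which are
$O(\theta^l)$ for bounded $C$.
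\end{proof}

\begin{lemma}\label{L2}
Let $\mathcal K$ be a compact set of positive definite matrices, and let
$\mu_*$ be the first step at which $C^\mu\notin\mathcal K$ or
$\max_i|V_i^\mu|>N^{-1/3}$. For every $T$ there is $c>0$ such that, for large
$N$, the following holds with probability at least $1-\exp(-N^c)$. For all
$\mu_1\le\mu_2\le\min(\mu_*,\exp N^c)$ with $\mu_2-\mu_1\le TN$, and all $i$,
\[
\Big|C^{\mu_2}-C^{\mu_1}-\frac1N\sum_{\mu=\mu_1}^{\mu_2-1}F(C^\mu)\Big|\le N^{-0.3},
\qquad
\Big|V_i^{\mu_2}-V_i^{\mu_1}+\frac1N\sum_{\mu=\mu_1}^{\mu_2-1}V_i^\mu M(C^\mu)\Big|
\le N^{-0.45}.
\]
\end{lemma}

\begin{proof}
\emph{Construction of the inputs.} For $\mu<\mu_*$ the matrix
$E^\mu=V^\mu(C^\mu)^{-1/2}$ has orthonormal columns. Afterwards let $E^\mu$ be
any fixed matrix with this property. Take independent standard Gaussian vectors
$\zeta^{\mu j}\in\mathbb R^N$ and $a^{\mu j}\in\mathbb R^{2K}$, and set
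\[
\xi^{\mu j}=\zeta^{\mu j}+E^\mu\big(a^{\mu j}-(E^\mu)\T\zeta^{\mu j}\big).
\]
Let $\mathcal F_\mu$ be generated by the variables of the steps before $\mu$.
Then $\xi^{\mu j}$ is standard Gaussian and independent of $\mathcal F_\mu$, as
required. Moreover $X^{\mu j}=(C^\mu)^{1/2}a^{\mu j}$ for $\mu<\mu_*$. So the
factors $\delta$ depend on earlier vectors $\zeta$ only through $C^\mu$.

For a quantity $Z$ associated with step $\mu$, write $Z\prec y$ or
$Z=O_\prec(y)$ if for each $d>0$ the event $\{|Z|>N^dy,\ \mu<\mu_*\}$ has
probability at most $\exp(-N^{c(d)})$ for large $N$, uniformly in all indices,
with $c(d)>0$. Let $L=\lceil\ln^2N\rceil$. Before $\mu_*$ the variables
$|G^\mu_k|/\sqrt N$ have uniform stretched exponential tails. Hence dropping
the lags $l>L$ from the history changes $u_k^\mu$ by $O_\prec(N^{-10})$. It
changes the averages (\ref{resp}) by $O(N^{-10})$.

Fix $\mu\ge2L$, and let $\bar V,\bar C,\bar E$ be the values at step $\mu-2L$.
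For $\mu-2L\le\nu\le\mu$ define
$\bar\delta^{\nu j}=\delta(\bar C^{1/2}a^{\nu j},\omega^{\nu j})$ and the
vectors
\[
\bar G_k^\nu=\sum_j\bar\delta_k^{\nu j}\zeta^{\nu j},\qquad
H_k^\nu=\sum_j\bar\delta_k^{\nu j}\,\bar E\big(a^{\nu j}-\bar E\T\zeta^{\nu j}\big).
\]
For $\mu-L\le\nu\le\mu$ put
$\bar u_k^\nu=U(\bar G_k^\nu,\dots,\bar G_k^{\nu-L},0,\dots)$. Each component
of $\bar G$ is distributed as the single component model at $\bar C$. We write
$W=V^{\mu-L}$, and we complete $u,\bar u$ and the matrix $Y$ below by zero
columns to size $N\times2K$.

\emph{The order parameters move slowly.} Since $|U|\le\kappa$, the differences
$V^\nu-\bar V$, $E^\nu-\bar E$, $C^\nu-\bar C$ and
$\delta^{\nu j}-\bar\delta^{\nu j}$ are $\prec N^{-1/2}$. Since $\zeta^{\nu j}$
is independent of $\mathcal F_\nu$, we also have
$(E^\nu)\T\zeta^{\nu j}\prec1$ and
$(E^\nu-\bar E)\T\zeta^{\nu j}\prec N^{-1/2}$. It follows that
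$G^\nu_k-\bar G^\nu_k\prec1$, and as $U$ is Lipschitz,
\begin{equation}
u^\nu-\bar u^\nu\prec1\qquad(\mu-L\le\nu\le\mu).
\label{crude}
\end{equation}
Given $\mathcal F_{\mu-L}$ and all $a,\omega$, the rows of $\bar u^\mu$ are
independent, symmetric and bounded. Hoeffding's inequality gives
$W\T\bar u^\mu\prec1$. Therefore $(V^\mu)\T u^\mu\prec1$ and
$C^{\mu+1}-C^\mu\prec N^{-1}$ for every $\mu\ge2L$.

\emph{Linear response.} Let now $\mu\ge4L$. By the last estimate
$\delta^{\nu j}-\bar\delta^{\nu j}\prec N^{-1}$, so that
\[
G_k^\nu-\bar G_k^\nu-H_k^\nu\prec N^{-1/2},\qquad (H_k^\nu)_i\prec|\bar V_i| .
\]
A Taylor expansion of $U$ in each component gives
\begin{equation}
u_i^\mu=Y_i+O_\prec(|\bar V_i|^2)+e_i,\qquad
Y_{ik}=\bar u^\mu_{ik}+\sum_{l=0}^L\partial_lU\;(H_k^{\mu-l})_i .
\label{taylor}
\end{equation}
Here the whole matrix $e$ is $\prec N^{-1/2}$, and $\partial_lU$ has the same
argument as $\bar u^\mu_{ik}$. The first term of $Y_{ik}$ has conditional mean
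zero. In $\bar E\T\zeta$ only the component $\zeta_i$ is correlated with
$\partial_lU$, and it contributes $O(|\bar V_i|^2)$ to the mean. Since
$\bar E_ia=\bar V_i\bar C^{-1}\bar C^{1/2}a$, equation (\ref{resp}) yields
\begin{equation}
\av{Y_i\mid\mathcal F_{\mu-L}}=\bar V_i\,\bar C^{-1}A(\bar C)
+O(|\bar V_i|^2+N^{-10}).
\label{mean}
\end{equation}

\emph{Increments.} By (\ref{adam}) and (\ref{taylor}),
\begin{equation}
N(V_i^{\mu+1}-V_i^\mu)=-\eta Y_i-\lambda V_i^\mu\Pi+O_\prec(N^{-1/2}).
\label{incV}
\end{equation}
In the increment of $C$ insert
$V^\mu=W-(\eta/N)\sum_{l=1}^Lu^{\mu-l}+O(L/N)$. Use (\ref{crude}),
(\ref{taylor}) and $\sum_i|W_i||\bar V_i|^2=O(N^{-1/3})$ to obtain
\begin{multline}
N(C^{\mu+1}-C^\mu)=-\eta(W\T Y+Y\T W)-\lambda(\Pi C^\mu+C^\mu\Pi)\\
+\frac{\eta^2}N\Big[(\bar u^\mu)\T\bar u^\mu
+\sum_{l=1}^L\big((\bar u^{\mu-l})\T\bar u^\mu+(\bar u^\mu)\T\bar u^{\mu-l}\big)\Big]
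+O_\prec(N^{-1/3}).
\label{incC}
\end{multline}
By (\ref{mean}), the mean of $W\T Y$ given $\mathcal F_{\mu-L}$ is
$A(\bar C)+O(N^{-1/3})$. By (\ref{resp}), the mean of the term with the square
bracket given $\mathcal F_{\mu-2L}$ is $\eta^2D(\bar C)+O(N^{-10})$. Replacing
$\bar C,\bar V_i$ by $C^\mu,V_i^\mu$ in these means costs $O_\prec(N^{-1})$.

It remains to sum the deviations of $Y_i$, of $W\T Y$ and of the bracket term
from their conditional means. Set a deviation to zero if the step at which we
conditioned is not before $\mu_*$. Along each residue class of $\mu$ modulo
$2L+1$ the deviations are martingale differences. Their conditional tails are
stretched exponential on a scale $O(L)$. After truncation at a small power of
$N$, Azuma's inequality bounds their sum over at most $TN$ steps by
$O_\prec(N^{1/2})$. The first $4L$ steps change $C$ by $O(L/\sqrt N)$ and $V_i$
by $O(L/N)$. The two errors in the lemma are thus $O_\prec(N^{-1/3})$ and
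$O_\prec(N^{-1/2})$. A union bound over $\mu_1,\mu_2,i$, with $c$ small enough,
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The bound $|\hat G_k|\Gamma_k\le\kappa$ gives
$\tr F\le{\rm const}\,(1+\sqrt{\tr C})$, so $C(t)$ is bounded on finite
intervals. By Lemma \ref{L1} so is $M$. Since $D\succeq0$, we have
$C(t)\succeq\Phi\T C(0)\Phi$, where $\dot\Phi=-\Phi M$ and $\Phi(0)=1$. Hence
the solution is global, unique and positive definite. Apply Lemma \ref{L2} with
a compact neighbourhood of the trajectory up to time $T$. Up to step
$\min(\mu_*,TN)$, Gronwall's inequality gives the stated bound on $C^\mu$, and
also $\max_i|V_i^\mu|=O(N^{-2/5})$. This forces $\mu_*>TN$.
\end{proof}

We now use (\ref{ode}) to find the phases of the system. The single unit comes
first, since it admits a sharp threshold and explicit constants. We then turn
to general $K$, and finally to the limit $b\to\infty$, which connects the
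dynamics with the equilibrium theory.

Let $K=1$ and $\sigma_0=0$, so that $\delta=\delta(x,y)=(g(x)-g(y))g'(x)$. Fix
the value $\delta^1=d$ of one example in the single component model, and define
$\psi(d)=d\av{z^2\Gamma\mid d}$ and $\chi(d)=d^2\av{z^2\Gamma^2\mid d}$. Then
(\ref{ode}) reads
\begin{equation}
\dot R=-\eta b\av{y\psi(\delta)}-\lambda R,\qquad
\dot Q=b\av{\eta^2\chi(\delta)-2\eta x\psi(\delta)}-2\lambda Q .
\label{RQ}
\end{equation}
A long student has an appreciable gradient only on the rare examples with
$x=O(1)$. By the time one of these arrives, $v$ has forgotten the previous one.
An isolated gradient component $G$ moves its weight in total by
$-\eta\phi(G)/N$, where
\[
\phi(G)=\sum_{l\ge0}\frac{(1-\beta_1)\beta_1^l\,G}{\ve+\sqrt{1-\beta_2}\,\theta^l|G|}.
\]
With a standard Gaussian $z$ let $\psi_\infty(d)=\av{z\phi(dz)}$ and
$\chi_\infty(d)=\av{\phi(dz)^2}$, and put
\begin{equation}
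I_1=\int_{\mathbb R}x\,\psi_\infty\big(g(x)g'(x)\big)\,dx,\qquad
I_2=\int_{\mathbb R}\chi_\infty\big(g(x)g'(x)\big)\,dx,\qquad
\eta_\infty=\frac{2I_1}{I_2}.
\label{etainf}
\end{equation}
The batch size does not enter these quantities.

\begin{theorem}\label{T2}
Consider (\ref{RQ}) with $R(0)\ge0$ and $Q(0)>R(0)^2$.
\begin{enumerate}
\item[(a)] If $\eta<\eta_\infty$, then $\limsup_{t\to\infty}Q$ is bounded by a
constant which depends neither on $\lambda\ge0$ nor on the initial state.
\item[(b)] If $\eta>\eta_\infty$, put
$\Lambda=b\eta(\eta-\eta_\infty)I_2/\sqrt{2\pi}$. There is $Q_*$ such that the
following holds whenever $Q(0)\ge Q_*$. For $\lambda=0$ we have
$Q\sim(3\Lambda t/2)^{2/3}$ and $\eg\to1/6$. For $\lambda>0$ all limit points
of the trajectory satisfy, as $\lambda\to0$,
\[
Q=(1+o(1))\Big(\frac\Lambda{2\lambda}\Big)^{2/3},\qquad
\frac R{\sqrt Q}=1-o(1),\qquad \eg=\frac16+o(1).
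\]
\end{enumerate}
\end{theorem}

The long student thus points in the right direction, but its error tends to
that of a network with output zero.

\begin{proof}
The function $\psi$ is a positive mixture of functions
$d/(\ve+\sqrt{cd^2+c'})$ with $c,c'\ge0$, so it is strictly increasing. The
same holds for $\psi_\infty$. At $R=0$ the fields $x,y$ are independent and
$\psi(\delta)$ decreases in $y$, whence $\dot R>0$. So $r=R/\sqrt Q$ stays in
$[0,1)$.

Write $y=rx/\sqrt Q+y_r$, where $y_r$ is independent of $x$ and has variance
$1-r^2$. We have $|\delta|\le2g'(x)$, and $x$ has density
$(2\pi Q)^{-1/2}e^{-x^2/2Q}$. So $\av{\delta^2}$ and $\av{|\delta|(|x|+|y|)}$
are $O(Q^{-1/2})$. The contribution of all other examples to $\hat v^l$
therefore has mean $O(Q^{-1/2})$. Each term of $\Gamma$ is bounded and
Lipschitz in $\sqrt{\hat v^l}$, so that
\begin{equation}
\psi(d)=\psi_\infty(d)+O(|d|Q^{-1/4}),\qquad
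\chi(d)=\chi_\infty(d)+O(d^2Q^{-1/4}).
\label{isol}
\end{equation}
By dominated convergence, as $Q\to\infty$,
\begin{equation}
\dot Q=\frac{\Lambda(r)+o(1)}{\sqrt Q}-2\lambda Q,\qquad
\dot r=\frac{P(r)+o(1)}Q ,
\label{far}
\end{equation}
where
\begin{align*}
\Lambda(r)&=\frac b{\sqrt{2\pi}}\int
\av{\eta^2\chi_\infty(\delta(x,y_r))-2\eta x\psi_\infty(\delta(x,y_r))}dx,\\
P(r)&=-\frac{\eta b}{\sqrt{2\pi}}\int\av{y_r\,\psi_\infty(\delta(x,y_r))}dx .
\end{align*}
The weight decay cancels in $\dot r$. The $o(1)$ terms do not involve $\lambda$
and are uniform in $r$. Both functions are continuous,
$\Lambda(1)=b\eta(\eta-\eta_\infty)I_2/\sqrt{2\pi}=\Lambda$, and $P(r)>0$ for
$0\le r<1$ by monotonicity of $\psi_\infty$.

Let $\tilde\Lambda$ denote the first numerator in (\ref{far}). In both cases we
can choose $r_1\in(0,1)$ and positive $Q_1,\Lambda_1,P_1$ such that, for
$Q\ge Q_1$,
\[
|\tilde\Lambda|\le\Lambda_1,\qquad
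\tilde\Lambda/\Lambda\ge\tfrac12\ \text{ if }r\ge r_1,\qquad
\dot r\ge P_1/Q\ \text{ if }0\le r\le r_1 .
\]
The length $\ell=\sqrt Q$ obeys $\dot\ell=\tilde\Lambda/(2Q)-\lambda\ell$.
Define $\sqrt{Q_*}=\sqrt{Q_1}+\Lambda_1/P_1$.

(a) Here $\Lambda<0$. The function $\ell+(\Lambda_1/P_1)\max(r_1-r,0)$
decreases at a rate of at least $|\Lambda|/(4Q)$ whenever $Q\ge Q_1$. This is
the case whenever the function exceeds $\sqrt{Q_*}$. So eventually $Q\le Q_*$.

(b) Let $\lambda Q_*^{3/2}\le\Lambda/8$. While $r<r_1$ and $Q_1\le Q\le Q_*$,
we have $\dot\ell\ge-\Lambda_1/Q\ge-(\Lambda_1/P_1)\dot r$. Hence $Q$ cannot
fall from $Q_*$ to $Q_1$ before $r$ reaches $r_1$. It does reach $r_1$, because
$Q=O((1+t)^{2/3})$ and so $\int dt/Q=\infty$. The region
$\{Q\ge Q_1,\ r\ge r_1\}$ cannot be left, and in it
\begin{equation}
\frac d{dt}Q^{3/2}=\tfrac32\tilde\Lambda-3\lambda Q^{3/2},\qquad
\tilde\Lambda\ge\Lambda/2 .
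\label{q32}
\end{equation}
Thus $\liminf Q^{3/2}\ge\Lambda/(4\lambda)$, which is infinite for $\lambda=0$.
For any $r_2<1$ and $\lambda$ small enough, (\ref{far}) and $\int dt/Q=\infty$
then give $r\ge r_2$ for all large $t$. So $\tilde\Lambda=\Lambda+o(1)$ at late
times, and (\ref{q32}) gives the claims on $Q$. By (\ref{eg}), $\eg$ tends to
$\frac16+\frac12-\frac2\pi\asin(1/\sqrt2)=\frac16$ as $Q\to\infty$ and $r\to1$.
\end{proof}

A runaway at an excessive learning rate would be no surprise. For Adam,
however, $\eta_\infty$ can lie far below the rate at which learning breaks down
near the teacher. Let $\rho=|w-B|=(Q-2R+1)^{1/2}$. We call a trajectory
\emph{short} if $\rho\le1$ for all large $t$, and \emph{long} if $\rho>5$ for
all $t$.

\begin{theorem}\label{T3}
Consider (\ref{RQ}) with $\beta_1=0.9$, $\beta_2=0.999$,
$10^{-8}\le\ve\le10^{-5}$, any $b\ge1$ and
\[
\tfrac14\le\eta\le0.4\sqrt b .
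\]
\begin{enumerate}
\item[(a)] For every $\lambda\ge0$, each trajectory is either short or long.
\item[(b)] For $\lambda\le0.4\eta^2$, short trajectories satisfy
$\limsup\eg\le3.2\,\eta^2/b$.
\item[(c)] For $\lambda\ge\eta^2/15$, all trajectories are short.
\item[(d)] We have $\eta_\infty<0.22$. So for all small enough $\lambda$ the
long trajectories of Theorem \ref{T2}(b) coexist with the short ones.
\end{enumerate}
\end{theorem}

This is the sense in which the transition is of first order. At weak weight
decay the outcome depends on the initial length. At stronger weight decay it is
always the short phase. By (a), the long phase cannot merge continuously with
the short one in between. The range of $\ve$ includes the default value
$10^{-8}$, and also its equivalent for averaged gradients if $b\le1000$.

\begin{proof}
Equation (\ref{RQ}) gives
\begin{equation}
\frac{d\rho^2}{dt}=-2\eta b\av{(x-y)\psi(\delta)}+\eta^2D-2\lambda(Q-R).
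\label{rho}
\end{equation}
The last term is always at most $\lambda/2$. If $\rho\ge1$, then $Q\ge2R$ and
it is at most $-\lambda Q$.

\emph{The noise term.} We use a stationary form of a logarithmic bound familiar
from the analysis of adaptive methods \cite{Defossez}. Since
$(\ve+\sqrt{\hat v^l})^2\ge\theta^{2l}(\ve^2+\hat v^0)$,
\[
\hat G^2\Gamma^2\le\kappa^2\,\frac{(1-\beta_2)(\ve^2+\hat G^2)}{\ve^2+\hat v^0}
=\kappa^2\Big(1-\beta_2\frac{\ve^2+\hat v^{-1}}{\ve^2+\hat v^0}\Big)
\le\kappa^2\ln\frac{\ve^2+\hat v^0}{\beta_2(\ve^2+\hat v^{-1})},
\]
where $\hat v^{-1}$ is the value at step $-1$. By stationarity,
$D\le\kappa^2\ln(1/\beta_2)<1.01$.

\emph{The restoring term.} The numbers $\delta$ and $x-y$ have the same sign,
and $|\delta|\le\frac2\pi|x-y|$. So $h=\frac\pi2\av{(x-y)\delta}$ satisfies
$\av{\delta^2}\le4h/\pi^2$. Also
$\delta^2\le\frac2\pi e^{-x^2}(1+\sqrt{2/\pi}\,|x|)^2\le\frac2\pi e^{2/\pi}<\frac43$.
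Reweight the single component model by the non-negative factor
$z^2(x^1-y^1)\delta^1$, whose mean is $2h/\pi$. Under the new law $z^2$ has
mean $3$ and is still independent of the fields, and the other examples are
unaffected. Hence each $\hat v^l$ has mean at most
$1.002\,b\av{\delta^2}+0.004$. Jensen's inequality for the convex function
$1/(\ve+\sqrt v)$ gives
\begin{equation}
2\eta b\av{(x-y)\psi(\delta)}
\ge\frac{2\eta bh}{\pi\ve/2+\sqrt{1.002\,bh+0.001\pi^2}}
\ge\frac{2\eta bh}{\sqrt{1.003\,bh+0.01}} .
\label{restore}
\end{equation}

To bound $h$, write $w_p=B+p\rho e$, where $w=w_1$ and the unit vector $e$
makes an angle $\gamma$ with $B$. We have
$g(x)-g(y)=\rho\,(e\cdot\xi)\int_0^1g'(w_p\cdot\xi)\,dp$, and a Gaussian
integral in the plane of $B$ and $e$ gives
\[
h=\rho^2\int_0^1\frac{1+2\sin^2\gamma}{\Delta^{3/2}}\,dp,\qquad
\Delta=1+|w|^2+|w_p|^2+(1-p)^2\rho^2\sin^2\gamma .
\]
Let $q=1+\rho$ and $\Delta_0=1+q^2+(1+p\rho)^2$. Then
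$\Delta\le(1+\sin^2\gamma)\Delta_0$, and
$(1+\sin^2\gamma)^{3/2}\le1+2\sin^2\gamma$. Consequently
\begin{equation}
h\ge\rho^2\int_0^1\Delta_0^{-3/2}dp
=\frac{q-1}{1+q^2}\left[\frac q{\sqrt{1+2q^2}}-\frac1{\sqrt{2+q^2}}\right].
\label{h}
\end{equation}
The bracket increases with $q$. It exceeds $0.25$ at $q=2$ and $0.38$ at $q=3$.
The prefactor is at least $1/5$ on $[2,3]$ and at least $5/37$ on $[3,6]$. As
$\Delta_0$ increases with $\rho$, we get $h\ge\min(\rho^2,1)/20$ for all
$\rho\le5$.

(a) For $1\le\rho\le5$ we have $bh\ge\max(1/20,\eta^2/3.2)$. So (\ref{restore})
is at least $2\eta\sqrt{bh/1.203}>1.019\,\eta^2$, and
$d\rho^2/dt\le-0.009\,\eta^2$ throughout this shell.

(b) For $10\eta^2/b\le\rho^2\le1$ we have $bh\ge\eta^2/2\ge1/32$. So
(\ref{restore}) is at least $2\eta\sqrt{bh/1.323}>1.22\,\eta^2$, whereas
$\eta^2D+\lambda/2\le1.21\,\eta^2$. Hence $\limsup\rho^2\le10\eta^2/b$. The
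claim follows from $\eg\le\rho^2/\pi$.

(c) For $\rho\ge5$ we have $Q\ge16$, and (\ref{rho}) is at most
$(1.01-16/15)\eta^2<0$.

(d) Let $\kappa_0=\sqrt{1000}$ and $\ve_0=\kappa_0\ve$. Then
$\kappa<1.005\,\kappa_0$, and for $G\ge0$
\[
\frac{\kappa_0G}{\ve_0+G}\le\phi(G)\le\frac{\kappa G}{\ve_0+G}.
\]
Define $x_0>0$ by $g'(x_0)=\ve_0$, so that $15.6\le x_0^2\le29.5$. For $x>0$ we
have $\psi_\infty(gg')\le\kappa\min(0.8,g'/\ve_0)$. This gives
$I_1\le2\kappa(0.4x_0^2+1)$. On the interval
$0.06\le x\le(x_0^2-9.3)^{1/2}$ we have $gg'\ge100\,\ve_0$, because this holds
at both ends and $gg'$ is log-concave. Moreover
$\av{(1+100|z|)^{-1}}\le0.008\ln101+1/101<0.05$. So on that interval
$\chi_\infty(gg')\ge0.9\,\kappa_0^2$, and
$I_2\ge1.8\,\kappa_0^2[(x_0^2-9.3)^{1/2}-0.06]$. Finally,
$0.4x_0^2+1\le3[(x_0^2-9.3)^{1/2}-0.06]$ holds at both ends of the range of
$x_0^2$, and by concavity in between. Therefore
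$\eta_\infty\le12\kappa/(1.8\,\kappa_0^2)<0.22$.
\end{proof}

Plain gradient descent behaves differently. Its equations \cite{BS,SR} are
(\ref{RQ}) with $\psi(d)=d$ and $\chi(d)=d^2$. The proof of Theorem \ref{T2}
applies with $\phi(G)=G$, and returns the value
$\eta_\infty=\pi/\asin(1/3)\approx9.24$ known from \cite{BS}. But there, at
$\lambda=0$, the teacher has already become unstable at
$\eta=\pi\sqrt{5/3}\approx4.06$ \cite{BS}. For $\eta<\pi$ the first two terms
of (\ref{rho}) add up to at most $-(4\eta b/\pi)(1-\eta/\pi)h$, so by (\ref{h})
every trajectory is short at every $\lambda$. The coexistence in
Theorem \ref{T3} arises because the division by $\sqrt v$ amplifies the rare
gradients of a long student.

Both phases of the finite system survive far beyond the times covered by
Theorem \ref{T1}.

\begin{corollary}
Let $K=1$, $\sigma_0=0$ and $\lambda>0$. Let $\mathcal R$ be either the region
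$\{\rho\le1\}$ under the assumptions of Theorem \ref{T3}, or the region
$\{Q_1\le Q\le Q_2,\ r\ge r_1\}$ from the proof of Theorem \ref{T2}(b), with
$\lambda$ as small as required there and $2\lambda Q_2^{3/2}>\Lambda_1$. Start
the algorithm as in Theorem \ref{T1}, with $C(0)\in\mathcal R$. Then for some
$c>0$ and large $N$, with probability at least $1-\exp(-N^c)$, the order
parameters stay within $o(1)$ of $\mathcal R$ for $\exp(N^c)$ steps.
\end{corollary}

\begin{proof}
The flow crosses the stated boundaries of $\mathcal R$ strictly inwards. What
has to be shown is that $C$ stays non-degenerate and the weights stay
delocalized. By (\ref{ode}), $S^2=Q-R^2$ satisfies
$dS^2/dt=-2M_{11}S^2+\eta^2D$, and $M_{11}$ is bounded on $\mathcal R$. The
continuous function $D$ vanishes only at $Q=R=1$, where $\dot R=-\lambda\ne0$.
As the speed of the flow is bounded, $\int D\,dt$ over any unit time interval
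has a positive lower bound. So $S\ge S_0>0$ for $t\ge1$, uniformly in the
starting point.

Let $\mathcal R'$ be the compact part of $\mathcal R$ in which
$S\ge\min(S_0/2,S(0))$. For a large integer $T$, the flow over time $T$ maps
$\mathcal R'$ into its interior, and along each of these trajectories
\[
\exp\Big(-\int_0^TM_{11}\,dt\Big)
=\frac{S(T)}{S(0)}\exp\Big(-\int_0^T\frac{\eta^2D}{2S^2}\,dt\Big)\le\frac12 .
\]
Under $\dot V_i=-V_iM$, this is the factor by which the component
$(w-RB)_i$ is multiplied. Apply Lemma \ref{L2}, with a compact neighbourhood of
all these trajectories, to successive blocks of $TN$ steps. By Gronwall's
inequality each block ends in $\mathcal R'$. It also reduces
$\max_i|(w-RB)_i|$ by a factor of two or more, up to an error $o(N^{-2/5})$. By
induction all entries of $V$ remain $O(N^{-2/5})$, and $\mu_*$ is not reached.
\end{proof}

We turn to networks with arbitrary $K$. The error signal of one unit now
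depends on all the others, and we assume $\sigma_0>0$ so that it cannot vanish.
By (\ref{delta}), $\delta_k=d_e(x_k)$, where
$d_e(x)=(e-\sigma_0\omega/\sqrt K)\,g'(x)$ and $e=(\sigma-\tau)/\sqrt K$ lies
in $[-2,2]$. In analogy with (\ref{etainf}) define
\[
\bar I_1=\int|x|\sup_{|e|\le2}\av{|\psi_\infty(d_e(x))|}_\omega dx,\qquad
\bar I_2=\int\inf_{|e|\le2}\av{\chi_\infty(d_e(x))}_\omega dx,\qquad
\bar\eta=\frac{2\bar I_1}{\bar I_2}.
\]
These numbers are positive, finite and again independent of $b$.

\begin{theorem}\label{T4}
Let $K\ge1$, $\sigma_0>0$ and $\eta>\bar\eta$. There are $Q_1,\lambda_0,c>0$
such that the following holds in (\ref{ode}) for $0\le\lambda\le\lambda_0$,
whatever the state of the other units. A unit with $Q_{kk}(0)\ge Q_1$ keeps
$Q_{kk}\ge Q_1$ for all times, and $\liminf Q_{kk}\ge c\lambda^{-2/3}$, which
is read as $\infty$ for $\lambda=0$. If there is such a unit, then $\eg$ stays
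above a positive constant which depends only on $K$.
\end{theorem}

\begin{proof}
The equation for $Q_{kk}$ has the form (\ref{RQ}) with $\delta_k,x_k$ in place
of $\delta,x$. We have $|\delta_k|\le(2+\sigma_0|\omega|)g'(x_k)$. So
(\ref{isol}) holds with $Q_{kk}$ in place of $Q$, uniformly in the other order
parameters. Averaging first over $\omega$, we find for $Q_{kk}\to\infty$
\[
\sqrt{Q_{kk}}\,\big(\dot Q_{kk}+2\lambda Q_{kk}\big)
\ge\frac{b\eta}{\sqrt{2\pi}}\,(\eta\bar I_2-2\bar I_1)+o(1).
\]
The constant on the right is positive, and the claims on $Q_{kk}$ follow as in
(\ref{q32}).

By (\ref{eg}), $\eg$ extends continuously to vectors $n_l$ in the closed unit
ball of $\mathbb R^{2K}$. By compactness, and after enlarging $Q_1$, it
suffices to show that $\eg>0$ if $|n_k|=1$. All odd Taylor coefficients of
$\asin$ are positive. So $\eg=0$ would imply
$\sum_ln_l^{\otimes p}=2^{-p/2}\sum_lB_l^{\otimes p}$ for all odd $p$. For
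$p=3$ the right-hand side, read as a $2K\times4K^2$ matrix, has rank $K$. Hence
the $n_l$ are linearly independent. Contracting one index with the vector dual
to $n_k$ gives $1=|n_k|^{p-1}=O(2^{-p/2})$, which is false for large $p$.
\end{proof}

To obtain the competing short phase for general $K$, and to compare with the
Gibbs ensemble, we let the batch size grow. Let $\Gamma_\circ$ be $\Gamma_k$
evaluated for $\ve=0$ and $\hat G_k^\mu=z^\mu$, with independent standard
Gaussian $z^\mu$. The constants $c_1=\av{z^2\Gamma_\circ}$ and
$c_2=\av{z^2\Gamma_\circ^2}$ depend only on $\beta_1,\beta_2$. Write
$\bar s_k=\av{\delta_k^2}^{1/2}$. We recall from \cite{ABS} the
high-temperature free energy of the single unit,
\begin{equation}
f=\tilde\alpha\,\eg+\tilde\lambda Q-\tfrac12\ln(Q-R^2),
\label{free}
\end{equation}
in which $\tilde\alpha$ is the rescaled number of examples.

\begin{theorem}\label{T5}
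\begin{enumerate}
\item[(a)] Let $K\ge1$, $\sigma_0>0$ and $\eta>0$, and let $\rho_0>0$ be small
enough. For all large enough $b$ and all $0\le\lambda\le1$, the flow
(\ref{ode}) does not leave the region $\sum_k|w_k-B_k|^2\le\rho_0^2$. For
$\eta>\bar\eta$ and small $\lambda$, this specialized phase thus coexists with
the long states of Theorem \ref{T4}.
\item[(b)] Let $K=1$, $\eta=\tilde\eta\sqrt b$,
$\lambda=c_2\eta^2\tilde\lambda$ and $\tilde t=c_2\eta^2t$. As $b\to\infty$,
the vector field of (\ref{ode}) converges locally uniformly in $Q>R^2$ to
\begin{equation}
\frac d{d\tilde t}\begin{pmatrix}R\\Q\end{pmatrix}
=-\begin{pmatrix}1/2&R\\R&2Q\end{pmatrix}
\begin{pmatrix}\partial_Rf\\\partial_Qf\end{pmatrix},
\qquad
\tilde\alpha=\frac{2c_1}{c_2\,\tilde\eta\,\bar s(R,Q)},
\label{grad}
\end{equation}
where the derivatives are taken at fixed $\tilde\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
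Consider a compact set of positive semidefinite $C$ on which $\bar s_k>0$. All
limits below are uniform on it. By the law of large numbers,
$s_k^\mu/\sqrt b\to\bar s_k$ and $b^{-1}\sum_j\delta_k^jX^j\to\av{\delta_kX}$,
with all moments bounded. Hence
$\sqrt b\,\Gamma_k-\Gamma_\circ/\bar s_k\to0$ in probability, if $\Gamma_\circ$
is formed from the $z_k^\mu$. To control the moments, call a step good if
$(\hat G_k^\mu)^2\ge db$. For small $d>0$ and large $b$, the steps fail to be
good independently, each with probability at most $\beta_2^4/2$. If the most
recent good step has lag $l$, then $b\Gamma_k^2=O(b/\hat v_k^0)=O(\beta_2^{-l})$.
So the eighth moment of $\sqrt b\,\Gamma_k$ is bounded, and
\begin{equation}
A_k/\sqrt b\to c_1\av{\delta_kX}/\bar s_k,\qquad D_{kk}\to c_2 .
\label{largeb}
\end{equation}

(a) Put $\rho^2=\sum_k|w_k-B_k|^2$, which is an affine function of $C$. On the
set $\rho=\rho_0$, equation (\ref{largeb}) gives
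\[
\frac{d\rho^2}{dt}=-2\eta c_1\sqrt b\,\sum_k\frac{\av{(x_k-y_k)\delta_k}}{\bar s_k}
+o(\sqrt b).
\]
At $\rho=0$ all $\bar s_k$ have the same value $\bar s>0$. So the sum equals
\[
\frac1{K\bar s}\Big\langle\Big(\sum_kg'(y_k)(x_k-y_k)\Big)^2\Big\rangle+O(\rho^3).
\]
We may regard the $w_k-B_k$ as vectors in $\mathbb R^{2K}$, and the quadratic
form in them is positive definite. Indeed, suppose that
$\sum_kg'(y_k)(x_k-y_k)$ vanishes for all $\xi$. Move $\xi$ to infinity in the
direction $\sum_{l\ne k}B_l$. The terms with $l\ne k$ tend to zero, so the
linear function $x_k-y_k$ tends to zero along each such ray and must vanish.
For small $\rho_0$ and large $b$ we conclude that $d\rho^2/dt<0$ on
$\rho=\rho_0$.

(b) By (\ref{largeb}) the limiting equations are
\[
\frac{dR}{d\tilde t}=-\frac{\tilde\alpha}2\av{y\delta}-\tilde\lambda R,\qquad
\frac{dQ}{d\tilde t}=-\tilde\alpha\av{x\delta}+1-2\tilde\lambda Q .
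\]
Since $\av{\delta\xi}=\nabla_w\eg$, we have
$\av{y\delta}=\partial_R\eg+2R\,\partial_Q\eg$ and
$\av{x\delta}=R\,\partial_R\eg+2Q\,\partial_Q\eg$. In (\ref{grad}), the
logarithm of (\ref{free}) contributes $0$ to the first component and $1$ to the
second. The two systems therefore agree.
\end{proof}

The scaling $\eta\propto\sqrt b$ in (b) is the square root rule of
\cite{Malladi}. The matrix in (\ref{grad}) has determinant $Q-R^2>0$. So every
stationary point of (\ref{free}) with $\tilde\alpha>0$, on the long and on the
short branch alike, is a fixed point of the large batch dynamics for exactly
one $\tilde\eta$, and there are no other fixed points. The entropy of the Gibbs
ensemble is supplied by the update noise, whose size the algorithm holds
constant. Stability need not be the same in the two descriptions, since
$\tilde\alpha$ now depends on the state.

In summary, on-line AdamW with isotropic Gaussian inputs is governed by closed
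order parameter equations, and they display the competition of long and short
students predicted in \cite{ABS}. For a single unit the long phase sets in at
the learning rate $\eta_\infty/N$, which is below $0.22/N$ for the default
parameters. Larger batches improve the bound on the error of the short phase
but do not raise this threshold. In the window of Theorem \ref{T3}, a weight
decay $\eta^2/15\le\lambda\le0.4\eta^2$ removes the long phase and preserves
that bound.

Our results concern the limit $N\to\infty$ at fixed $\ve$ and $b$, and the long
phase is reached from sufficiently long initial vectors. It remains to be
determined which phase carries the stationary distribution in the region of
coexistence, how the picture changes for correlated inputs, and whether the
output noise can be dispensed with for $K\ge2$.

\begin{thebibliography}{99}
\bibitem{SST} Seung H S, Sompolinsky H and Tishby N 1992
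\emph{Phys. Rev.} A {\bf 45} 6056
\bibitem{WRB} Watkin T L H, Rau A and Biehl M 1993
\emph{Rev. Mod. Phys.} {\bf 65} 499
\bibitem{BS} Biehl M and Schwarze H 1995 \emph{J. Phys.} A {\bf 28} 643
\bibitem{SS} Saad D and Solla S A 1995 \emph{Phys. Rev.} E {\bf 52} 4225
\bibitem{ABS} Ahr M, Biehl M and Schl\"osser E 1999 Weight decay induced phase
transitions in multilayer neural networks, arXiv:cond-mat/9901179
\bibitem{KB} Kingma D P and Ba J 2015 Adam: a method for stochastic
optimization, \emph{ICLR}
\bibitem{LH} Loshchilov I and Hutter F 2019 Decoupled weight decay
regularization, \emph{ICLR}
\bibitem{SR} Saad D and Rattray M 1998 \emph{Phys. Rev.} E {\bf 57} 2170
\bibitem{RU} Reents G and Urbanczik R 1998 \emph{Phys. Rev. Lett.} {\bf 80} 5445
\bibitem{Goldt} Goldt S, Advani M S, Saxe A M, Krzakala F and Zdeborov\'a L
2019 Dynamics of stochastic gradient descent for two-layer neural networks in
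the teacher-student setup, \emph{NeurIPS}
\bibitem{CW} Collins-Woodfin E \emph{et al} 2024 The high line: exact risk and
learning rate curves of stochastic adaptive learning rate algorithms,
\emph{NeurIPS}
\bibitem{Xiao} Xiao K L, Marshall N, Agarwala A and Paquette E 2025 Exact risk
curves of signSGD in high-dimensions: quantifying preconditioning and
noise-compression effects, \emph{ICML}, arXiv:2411.12135
\bibitem{DJ} Dereich S and Jentzen A 2024 Convergence rates for the Adam
optimizer, arXiv:2407.21078
\bibitem{Malladi} Malladi S, Lyu K, Panigrahi A and Arora S 2022 On the SDEs
and scaling rules for adaptive gradient algorithms, \emph{NeurIPS}
\bibitem{Kosson} Kosson A, Messmer B and Jaggi M 2024 Rotational equilibrium:
how weight decay balances learning across neural networks, \emph{ICML},
arXiv:2305.17212
\bibitem{Reddi} Reddi S J, Kale S and Kumar S 2018 On the convergence of Adam
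and beyond, \emph{ICLR}
\bibitem{Lyle} Lyle C \emph{et al} 2023 Understanding plasticity in neural
networks, \emph{ICML}, arXiv:2303.01486
\bibitem{Defossez} D\'efossez A, Bottou L, Bach F and Usunier N 2022 A simple
convergence proof of Adam and Adagrad, \emph{Trans. Mach. Learn. Res.}
\end{thebibliography}
\end{document}
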